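# $L^p$ deconvolution with spherical Fourier oscillating noises and the restriction conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Liu obtained $L^p$ risk bounds for compactly supported densities on the line under Fourier-oscillating noises, and asked about optimality and regression. We study both questions on $\mathbb R^d$, $d\ge2$, with no support condition. The noise is bounded and rotation invariant, and its Fourier transform decays polynomially and vanishes to order $\nu$ on separated spheres. The unknown function and sufficiently many of its derivatives are $O(|x|^{-b})$, where $d<b<2\nu-1$ for density deconvolution and $b>(d-1)/2$ for regression in white noise.

We give an explicit lower bound for the minimax $L^p$ risk, $p>d/b$. It is sharp up to a factor $n^{o(1)}$ in the plane, and in every dimension when $p\ge2(d+1)/(d-1)$. Its sharpness for all parameters follows from the Bochner–Riesz conjecture and implies Stein's restriction conjecture. For regression in white noise, even with the uniform blur on a ball, its sharpness on an explicit range of $(b,p)$ is equivalent to the restriction conjecture.

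**Keywords:** deconvolution; Fourier-oscillating noises; minimax $L^p$ risk; restriction conjecture; metric entropy

## 1 Introduction and preliminary

Density deconvolution asks for the density $f$ of a random vector $X$, given independent copies $W_1,\dots,W_n$ of
$$W=X+\delta .$$
The noise $\delta$ is independent of $X$ and has a known law. When $|Ee^{it\cdot\delta}|$ is comparable to a negative power of $1+|t|$, the optimal rates are well understood [1, 2].

Many bounded noises have zeros in the Fourier domain, and these can slow the rate [3, 4]. Delaigle and Meister [5] showed that periodic zeros do no harm if the support of $f$ has a finite left endpoint. Guo and Liu [6] carried this over to $L^p$ risk and compactly supported Besov densities, leaving optimality and regression open. Belomestny and Goldenshluger [7] replaced the support condition by moments. Goldenshluger and Kim [8] found the pointwise rates under the tail condition $f(x)=O(|x|^{-b})$, and asked about global losses. The papers [3–8] are one-dimensional.

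In higher dimensions the simplest bounded noise is uniform on a ball, and its zeros fill spheres. We show that the optimal $L^p$ rate is then tied to the Fourier restriction problem.

Let $d\ge2$. Assume that $\delta$ is bounded and rotation invariant, and that $Ee^{it\cdot\delta}=\Phi(|t|)$ satisfies
$$|\Phi(r)|\sim(1+r)^{-\alpha}\min\{1,\operatorname{dist}(r,Z)\}^{\nu}\qquad(r\ge0).\tag{1}$$
Here $\alpha\ge0$, $\nu\ge1$ is an integer, and $Z\subset(0,\infty)$ is nonempty and separated. We choose the unit of length so that the points of $Z\cup\{0\}$ are at least 1 apart. By the asymptotics of Bessel functions, (1) holds for a sum of $\nu$ independent vectors uniform on a ball, with $\alpha=\nu(d+1)/2$, or on a sphere, with $\alpha=\nu(d-1)/2$.

Write $f_W(x)=Ef(x-\delta)$. We treat two models together.

- **(D)** Density deconvolution: $W_1,\dots,W_n$ are independent with density $f_W$.
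- **(G)** Regression: one observes $f_W+n^{-1/2}\dot B$, where $\dot B$ is Gaussian white noise on $\mathbb R^d$.

For $d=2$ and $\delta$ uniform on a disc, (G) is the out-of-focus blur model.

Put $\langle x\rangle=(1+|x|^2)^{1/2}$. For an integer $s$, let $\mathcal F$ consist of the real $f\in C^s(\mathbb R^d)$ with
$$|\partial^jf(x)|\le L\langle x\rangle^{-b}\qquad(|j|\le s).$$
In (D) we also require $f$ to be a density. There we assume $d<b<2\nu-1$, and take $L$ so large that the density $f_0=c_b\langle x\rangle^{-b}$ satisfies these bounds with $L/2$. In (G) we put $f_0=0$ and assume $b>(d-1)/2$; for smaller $b$ the function $f$ is not identifiable.

Let $\tau=b$ in (D) and $\tau=0$ in (G), and define the positive numbers
$$\gamma=\nu-\frac{\tau+1}2,\qquad \kappa=b-\frac{d-1}2,\qquad \theta=\frac{\kappa}{\kappa+\gamma},$$
$$p_0=\frac{2d}{d-1},\qquad p_1=\frac{2(d+1)}{d-1},\qquad p_*=\frac{p_0}{1-\theta}.$$
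Throughout the paper,
$$1\le p\le\infty,\qquad p>d/b,\qquad s>d+(\alpha+d)\kappa/\gamma .\tag{2}$$
The condition on $s$ ensures that the rate is limited by the zeros rather than by smoothness.

Let $r_n(p)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_p$. Our subject is the formula
$$r_n(p)=n^{-\mu(p)/2+o(1)},\qquad \mu(p)=\min\Big\{\theta,\ \frac{b-d/p}{b+\gamma}\Big\}.\tag{3}$$
The two entries of the minimum agree at $p=p_*$. Under the assumptions above we prove the following.

1. The lower bound in (3) always holds.
2. Formula (3) holds if $d=2$, and in every dimension if $\max\{p,p_*\}\ge p_1$. In particular, it holds for all $p$ in model (D) when $\nu\le(d+1)^2/2$.
3. The Bochner–Riesz conjecture implies (3) for all parameters. In either model, (3) for all parameters implies the restriction conjecture.
4. In model (G), for any one noise satisfying (1), the validity of (3) on an explicit range of $(b,p)$ is equivalent to the restriction conjecture.

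Section 2 constructs linear estimates for pieces of $f$. Section 3 combines them nonlinearly, using an entropy bound for the Stein–Tomas operator. Section 4 proves the lower bounds and the equivalence.

### 1.1 Restriction and Bochner–Riesz estimates

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ when also $B\lesssim A$. The letter $N$ denotes an arbitrarily large number and $\eta$ an arbitrarily small positive one. Both may change from line to line, and constants may depend on them.

The ball $\{|x|\le\rho\}$ is $B_\rho$, and $f^{ft}(t)=\int f(x)e^{it\cdot x}dx$. The operator $m(D)$ is convolution with $\check m(x)=(2\pi)^{-d}\int m(t)e^{it\cdot x}dt$. Define
$$\mathcal Eh(x)=\int_{S^{d-1}}h(\omega)e^{i\omega\cdot x}d\omega,\qquad \mathcal N_q(\rho)=\sup_{\|h\|_\infty\le1}\|\mathcal Eh\|_{L^q(B_\rho)} .$$
For $p_0\le q<\infty$, consider two statements.

- $\mathrm{Res}(q)$: $\mathcal N_q(\rho)\lesssim\rho^\eta$ for $\rho\ge1$ and every $\eta>0$.
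- $\mathrm{BR}(q)$: $(1-|t|^2)_+^\lambda$ is an $L^q$ multiplier for every $\lambda>\frac{d-1}2-\frac dq$.

Since $\mathcal Eh$ is bounded, $\mathrm{Res}(q)$ implies the same statement for all larger exponents.

The restriction conjecture asserts $\mathrm{Res}(q)$ for all $q>p_0$; this local form is equivalent to the global one [10, 11]. The Bochner–Riesz conjecture asserts $\mathrm{BR}(q)$ for all $q\ge p_0$. It implies the restriction conjecture [10], and for $d=2$ it is the Carleson–Sjölin theorem [12]. We also use the Stein–Tomas inequality $\|\mathcal Eh\|_{p_1}\lesssim\|h\|_2$ [9].

The next lemma puts these statements in the form we need. Its arguments are standard; compare [10].

**Lemma 1.1** *Let $\Lambda\ge1$, and let $m$ be supported in $[1/2,3/2]$ with $|m^{(l)}(r)|\lesssim\Lambda^l\langle\Lambda(r-1)\rangle^{-N}$ for all $l,N$.*

(i) *$\mathrm{BR}(q)$ implies $\|m(|D|)h\|_q\lesssim\Lambda^{\frac{d-1}2-\frac dq+\eta}\|h\|_q$.*

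(ii) *$\mathrm{Res}(q)$ implies $\|m(|D|)h\|_{L^q(B)}\lesssim\Lambda^{\frac{d-1}2+\eta}\|h\|_\infty$ for every ball $B$ of radius $\Lambda^{1/2}$.*

*Proof* (i) Put $M(v)=m(\sqrt v)$. Its Weyl derivative $M^{(\lambda+1)}$ vanishes for $v>9/4$ and, by scaling, has $L^1$ norm $O(\Lambda^\lambda)$. Apply $\mathrm{BR}(q)$ under the integral in
$$m(|t|)=c_\lambda\int_0^\infty(v-|t|^2)_+^\lambda M^{(\lambda+1)}(v)\,dv .$$

(ii) We may take $B=B_\rho$ with $\rho=\Lambda^{1/2}$. Choose a Schwartz function $\zeta$ with $|\zeta|\ge1$ on $B_1$ and spectrum in $B_{1/4}$, and let $F=\zeta(\cdot/\rho)\,m(|D|)h$. Then $F^{ft}(t)=\rho^d\int h\,\check m_t$, where
$$m_t(t')=m(|t'|)\,\zeta^{ft}(\rho(t-t')).$$
This vanishes unless $1/4\le|t|\le2$.

Put $\omega=t/|t|$ and $t'=(1+v_1/\Lambda)\omega+v'/\rho$ with $v'\perp\omega$. On the support of $m_t$,
$$|v'|\le\tfrac14,\qquad \Lambda(|t'|-1)=v_1+\frac{|v'|^2}{|t'|+t'\cdot\omega},\qquad \rho\big||t|-1\big|\le1+|v_1| .$$
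Hence every $v$-derivative of $m_t$ is $O(\langle v\rangle^{-N}\langle\rho(|t|-1)\rangle^{-2})$. The norm $\|\check m_t\|_1$ is invariant under affine changes of $t'$, so
$$|F^{ft}(t)|\lesssim\rho^d\langle\rho(|t|-1)\rangle^{-2}\|h\|_\infty .$$
Fourier inversion in polar coordinates, with $\mathrm{Res}(q)$ on each sphere, gives $\|F\|_{L^q(B_\rho)}\lesssim\rho^{d-1+\eta}\|h\|_\infty$. □

### 1.2 Wave packets

For large $\rho$, cover the shell $\mathcal A_\rho=\{||t|-1|\le1/\rho\}$ by boundedly overlapping plates of size about $\rho^{-1/2}\times\dots\times\rho^{-1/2}\times\rho^{-1}$. A smooth partition of unity and a Fourier series on each plate give the usual expansion
$$g=\sum_Tc_T\psi_T,\qquad\sum_T|c_T|^2\lesssim\rho^{-1}\|g\|_2^2,$$
of any $g\in L^2$ with spectrum in $\mathcal A_\rho$.

For each plate, $T$ runs through a tiling of $\mathbb R^d$ by tubes of size about $\rho^{1/2}\times\dots\times\rho^{1/2}\times\rho$ normal to it. The packet $\psi_T$ is independent of $g$ and has spectrum in the plate. It is $O(\rho^{-(d-1)/4})$ everywhere, and $O(\rho^{-(d-1)/4}V^{-N})$ outside the dilated tube $VT$, $V\ge1$. Thus $\|\psi_T\|_{p_1}\lesssim1$, and for arbitrary coefficients
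$$\Big\|\sum c_T\psi_T\Big\|_2^2\lesssim\rho\sum|c_T|^2,\qquad \Big\|\sum c_T\psi_T\Big\|_{p_1}\lesssim\rho^d\Big(\sum|c_T|^{p_1}\Big)^{1/p_1}.\tag{4}$$

If $G$ has spectrum within $O(1/\rho)$ of the unit sphere and $B$ is a ball of radius $\rho'\in[1,\rho]$, then
$$\int_B|G|^2\lesssim\frac{\rho'}{\rho}\,\|G\|_2^2 .\tag{5}$$
This follows by multiplying $G$ by a band-limited function adapted to $B$ and applying Schur's test in the Fourier domain.

We need the refined decoupling theorem of Guth, Iosevich, Ou and Wang [13, Theorem 4.2]. In this normalization it reads as follows.

**Lemma 1.2** *Let $\eta,\eta'>0$, and let $\mathbb T$ be a finite family of tubes with $|c_T|\sim c$. Let $Y$ be a union of $\rho^{1/2}$-cubes in a ball of radius $\rho$, each meeting at most $M\ge1$ of the tubes $\rho^{\eta'}T$, $T\in\mathbb T$. Then*
$$\Big\|\sum_{T\in\mathbb T}c_T\psi_T\Big\|_{L^{p_1}(Y)}^{p_1}\lesssim\rho^\eta M^{2/(d-1)}c^{p_1}\,\#\mathbb T .$$

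## 2 Linear estimation

On the line, [5, 7] invert the convolution by a one-sided series of translates. We adapt that idea to each angular sector of each zero sphere, choosing the side which points away from the origin.

Take $\chi\in C_c^\infty(-1/2,1/2)$ equal to 1 on $[-1/4,1/4]$. Take a finite smooth partition of unity $\{\chi_\iota\}$ on $S^{d-1}$, with $\chi_\iota$ supported within angle $\pi/8$ of a unit vector $e_\iota$. Let $P_{z,\iota}$ have multiplier $\chi(|t|-z)\chi_\iota(t/|t|)$. Split the remaining multiplier $1-\sum_{z\in Z}\chi(|t|-z)$ smoothly into dyadic pieces on $\langle t\rangle\sim k$, $k=1,2,4,\dots$, with operators $Q_k$. Then
$$g=\sum_kQ_kg+\sum_{z,\iota}P_{z,\iota}\,g .\tag{6}$$

Let $g\in\mathcal F-\mathcal F$. For fixed $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $z\ge1$, Taylor's formula gives
$$|\psi(D/z)g(x)|\lesssim z^{-s}\langle x\rangle^{-b}.\tag{7}$$
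The kernels of $Q_k$ and $P_{z,\iota}$ are $O(k^d\langle x\rangle^{-N})$ and $O(z^{d-1}\langle x\rangle^{-N})$. Hence
$$|Q_kg(x)|\lesssim k^{d-s}\langle x\rangle^{-b},\qquad|P_{z,\iota}g(x)|\lesssim z^{d-1-s}\langle x\rangle^{-b}.\tag{8}$$

Choose $\beta_0\in C_c^\infty(1,2)$ with integral 1 and vanishing moments of orders $1,\dots,\nu-1$. Then $\beta(u)=\int\beta_0(v)e^{iuv}dv$ satisfies $\beta(u)=1+O(|u|^\nu)$.

Fix $z$ and $\iota$, and write $u=|t|-z$. We work on the half-space $\Pi=\{x\cdot e_\iota\ge0\}$. The opposite half-space is treated identically, with $\beta(-u)$ in place of $\beta(u)$. Let $T_R=m_R(D)$, where
$$m_R(t)=\chi(u)\chi_\iota(t/|t|)\times\begin{cases}1-\beta(u),&R=1,\\ \beta(Ru/2)-\beta(Ru),&R=2,4,\dots.\end{cases}$$
Define $m_R'$ by $m_R(t)=z^\alpha R^\nu m_R'(t)\Phi(|t|)$, so that
$$T_Rg=z^\alpha R^\nu\,m_R'(D)g_W .\tag{9}$$
The noise level and the signal level of this piece are
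$$\sigma=n^{-1/2}z^{\alpha+d-1}R^\gamma,\qquad A=z^{d-1-s}R^{-\kappa}.$$
Finally, put $\|K\|_{(\tau)}^2=\int|K(y)|^2\langle y\rangle^{-\tau}dy$.

**Lemma 2.1** *Let $g\in\mathcal F-\mathcal F$ and $x\in\Pi$. The following hold uniformly in $z$ and $R$.*

(i) *For $m=m_R$ or $m_R'$, we have $|m(t)|\lesssim\langle Ru\rangle^{-N}$. Moreover, $|\check m(x-y)|\lesssim z^{d-1}(R+|x-y|)^{-N}$ unless $|y|\ge R/6$ and $|x-y|\le3R$.*

(ii) *$T_Rg(x)=\int K_xg_W$ for a function $K_x$ independent of $g$, with $n^{-1/2}\|K_x\|_{(\tau)}\lesssim\sigma$.*

(iii) *Both $|T_Rg(x)|$ and $|P_{z,\iota}g(x)-\sum_{R'\le R}T_{R'}g(x)|$ are $O(A)$.*

(iv) *There is $g^*$, supported in $B_{4R}$ with $|g^*|\lesssim z^{-s}R^{-b}$, such that $T_Rg=T_Rg^*+O(AR^{-N})$ on $\Pi\cap B_R$.*

*Proof* We claim that $m_R$, $m_R'$ and the remainder multiplier $\chi(u)\chi_\iota(t/|t|)\beta(Ru)$ all have the form
$$m(t)=\varphi(u)\chi_\iota(t/|t|)\int w(v)e^{iRuv}dv,\tag{10}$$
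with $\varphi$ and $w$ in bounded subsets of $C_c^\infty(-1/2,1/2)$ and $C_c^\infty(1/2,2)$.

The even extension of $\Phi$ has bounded spectrum, so it equals its convolution with a fixed Schwartz function. By (1), all its derivatives are therefore $O((1+|r|)^{-\alpha})$. Using (1) again, $z^{-\alpha}u^\nu/\Phi(z+u)$ has uniformly bounded derivatives of every order on $|u|\le1/2$.

For $R\ge2$, the multiplier $m_R$ corresponds to $w=2\beta_0(2\,\cdot)-\beta_0$. The moments of $w$ of order less than $\nu$ vanish, so $w$ is the $\nu$th derivative of a function in $C_c^\infty(1/2,2)$. Integration by parts extracts the factor $(Ru)^\nu$, which proves the claim for $m_R'$. For $R=1$, take any $w\ge0$ with integral 1. The integral in (10) then has modulus at least $\cos1$, and one defines $\varphi$ by division. The claim for the remainder is immediate.

From (10), $|m|\lesssim\langle Ru\rangle^{-N}$ and
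$$\|\check m\|_2\lesssim z^{(d-1)/2}R^{-1/2}.\tag{11}$$
In the integral for $\check m(x-y)$, the phase $t\cdot(x-y)+Rv|t|$ has $t$-gradient $x-y+Rv\,t/|t|$. This gradient has length $\gtrsim R+|x-y|$ unless $R/4\le|y-x|\le3R$ and $y-x$ lies within angle $\pi/4$ of $e_\iota$. In that exceptional case $|y|\ge y\cdot e_\iota\ge R/6$. Integration by parts in $t$ proves (i) for every multiplier of the form (10).

By (9), (11) and (i), $\|K_x\|_{(\tau)}\lesssim z^{\alpha+d-1}R^{\nu-1/2-\tau/2}$, which is (ii).

Let $g_z=\psi(D/z)g$, with $\psi$ as in (7) and equal to 1 on $1/2\le|t|\le3/2$. Then $m(D)g=m(D)g_z$. By (i), (7), (11) and the Cauchy–Schwarz inequality,
$$|m(D)g(x)|\lesssim z^{d-1-s}\big(R^{-1/2}R^{d/2-b}+R^{-N}\big)\lesssim A .$$
This proves (iii). For (iv), take $g^*=g_z1_{\{R/6\le|y|\le4R\}}$ and use (i). □

The next lemma turns finitely many linear estimates into one estimator, in the manner of minimum distance methods [14]. A *test family* is a finite set of functions $K\in L^2$ with weights $\ell(K)\ge1$ satisfying $\sum_Ke^{-\ell(K)}\le1/n$. Call $g\in\mathcal F-\mathcal F$ *compatible* if
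$$\Big|\int Kg_W\Big|\le C_0\|K\|_{(\tau)}\sqrt{\ell(K)/n}\qquad\text{for all }K,$$
where $C_0$ is a large constant depending only on $\mathcal F$ and the noise.

**Lemma 2.2** *For every test family, $r_n(p)\lesssim n^{-1}+\sup\{\|g\|_p:\ g\text{ compatible}\}$.*

*Proof* For each $K$ there is an estimator of $\int Kf_W$ whose error exceeds $\frac{C_0}3\|K\|_{(\tau)}\sqrt{\ell(K)/n}$ with probability at most $e^{-\ell(K)}$. In (G), integrate $K$ against the observation. In (D), $E|K(W)|^2\lesssim\|K\|_{(\tau)}^2$ because $f_W\lesssim\langle y\rangle^{-b}$. If $\ell(K)/n$ is small, apply the median of means [15, Theorem 2] to the real and imaginary parts. Otherwise the estimator 0 suffices.

Fix a countable subset of $\mathcal F$ which is dense for these finitely many functionals. Let $\hat f$ be its first element that matches all the estimates within twice the stated tolerances, and let $\hat f=f_0$ if there is none. With probability at least $1-1/n$, the difference $\hat f-f$ is compatible. In every case $\|\hat f-f\|_p\lesssim1$, since $p>d/b$. □

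## 3 Nonlinear estimation

Pointwise tests do not detect a wave which stays below the noise level on a large set. To detect such waves we need to count them.

The proof of the following lemma combines Lemma 1.2 with Bourgain's bushes [16] and Wolff's splitting into related and unrelated packets [17]. Wang and Wu [18] combined refined decoupling with incidence bounds to prove restriction estimates. The exponent is the one suggested by the orthonormal Stein–Tomas inequality of Frank and Sabin [19].

**Lemma 3.1** *Let $z,R\ge1$ and $\Lambda=zR$. Let $m$ be supported in $||t|-z|\le1/2$, with $|m(t)|\lesssim\langle R(|t|-z)\rangle^{-N}$ for all $N$. Then*
$$S=z^{1-d}R^{1/2}m(D):L^2(\mathbb R^d)\to L^{p_1}(B_R)$$
*has norm $O(1)$. For $R^{-1}\lesssim\epsilon\lesssim1$, the image of the unit ball can be covered by $\exp(C\Lambda^\eta\epsilon^{-2(d+1)})$ balls of radius $\epsilon$.*

*Proof* Dilation by $z$ produces the factor $z^{-(d-1)/2-d/p_1}\le1$, so we may assume $z=1$ and $R=\Lambda$. The norm bound follows from the Stein–Tomas inequality in polar coordinates. By compactness we may assume that $\Lambda$ is large.

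Put $U=\Lambda^\eta$ and $V=\Lambda^{\eta^2}$. Exponents denoted by $C$ depend only on $d$. Let $\Lambda^{-3(d+1)}\le a\le1$ and $\|h\|_2\le1$. We show that
$$Sh=\big(\text{a combination of }O(U^Ca^{-2})\text{ packets}\big)+O_{L^{p_1}}\big(U^Ca^{1/(d+1)}\big),\tag{12}$$
with coefficients $O(U^C)$ and packets from the scales $\Lambda/U,\Lambda/U^2,\dots$.

The part of $Sh$ with frequencies outside $\mathcal A_{\Lambda/U}$ is $O(\Lambda^{-N})$ in $L^2$, hence in $L^{p_1}$. So consider a function $g$ with spectrum in $\mathcal A_\rho$ and $\|g\|_2^2\le\rho H$, where $1\le H\lesssim U^{d+2}$. Initially $\rho=\Lambda/U$ and $H\sim U$.

Expand $g$ in packets of scale $\rho$. Those with $|c_T|>a$ number $O(Ha^{-2})$, and go into the first term of (12). If $\rho<U^4$, then by (4) the $p_1$th power of the norm of the rest is $O(U^Ca^{p_1-2})$. This is acceptable, since $p_1-2\ge p_1-p_0=p_1/(d+1)$, and we stop.

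Suppose $\rho\ge U^4$. By (4), the coefficients smaller than a suitable $\Lambda^{-C}$ contribute $O(\Lambda^{-3})$ in $L^{p_1}$. Divide the others into $O(\ln\Lambda)$ dyadic classes. Consider a class of $J$ tubes with $|c_T|\sim c\le a$. Then $Jc^2\lesssim H$ and $J\le\Lambda^C$.

Tile $\math{R}^d$ by $\rho^{1/2}$-cubes. As long as some cube meets $VT$ for more than $\sqrt J$ of the remaining tubes, remove those tubes and call them a bush rooted at that cube. At most $\sqrt J$ bushes are formed.

Let $\rho'=\rho/U$. Choose a Schwartz function $\zeta$ with spectrum in $B_{1/2}$ and $\sum_{l\in\mathbb Z^d}\zeta(\cdot-l)=1$. Put $\zeta_l=\zeta(\cdot/\rho'-l)$, and let $B^l$ be the ball with center $\rho'l$ and radius $V\rho'$. Write $T\leftrightarrow l$ if $T$ belongs to a bush whose root meets $3B^l$. The sum over the class equals $g'+g''$, where
$$g'=\sum_l\zeta_l\sum_{T\leftrightarrow l}c_T\psi_T,\qquad g''=\sum_l\zeta_l\sum_{T\not\leftrightarrow l}c_T\psi_T .$$

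The spectrum of $g'$ lies in $\mathcal A_{\rho'}$. Each tube is related to $O(V^d)$ indices $l$, and $\sum_l|\zeta_l|\lesssim1$. Hence (4) and (5) give
$$\|g'\|_2^2\lesssim\sum_l\int|\zeta_l|\,\Big|\sum_{T\leftrightarrow l}c_T\psi_T\Big|^2\lesssim\rho'V^dH .\tag{13}$$

To bound $g''$, take a cube meeting $B^l$, and count the tubes $T\not\leftrightarrow l$ for which $VT$ meets it. At most $\sqrt J$ of them lie in no bush. The others lie in bushes whose roots are at distance $\gtrsim V\rho'$ from the cube. Within one such bush, the direction of $T$ is fixed up to an angle $O(U\rho^{-1/2})$. This leaves $O(U^{d-1})$ directions, with $O(V^d)$ tubes in each. The total count is therefore $O(U^d\sqrt J)$.

Apply Lemma 1.2 on $B^l$ to the unrelated tubes for which $VT$ meets $B^l$. Each tube occurs for $O(U^C)$ indices $l$. The tails of $\zeta_l$ outside $B^l$ and of $\psi_T$ outside $VT$ contribute $O(\Lambda^{-N})$ in total, since $J\le\Lambda^C$. Therefore
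$$\|g''\|_{p_1}^{p_1}\lesssim U^CJ^{d/(d-1)}c^{p_1}+\Lambda^{-N}=U^C(Jc^2)^{p_0/2}c^{p_1-p_0}+\Lambda^{-N}\lesssim U^Ca^{p_1/(d+1)}.$$
So $g''$ goes into the error term of (12).

Add the functions $g'$ from all classes. By (13), their sum has the properties assumed of $g$, with $\rho'$ in place of $\rho$ and $O(V^{d+1}H)$ in place of $H$. The process stops within $1/\eta$ steps. Since $V^{1/\eta}=U$, the bound $H\lesssim U^{d+2}$ persists. This proves (12).

On $B_\Lambda$, packets centered outside $B_{\Lambda^2}$ are negligible, and at most $\Lambda^C$ packets remain. Round their coefficients to a grid of mesh $\Lambda^{-C}$. The first term of (12) then takes at most $\exp(O(U^Ca^{-2}\ln\Lambda))$ values. Choose $a^{1/(d+1)}$ to be a small multiple of $\epsilon U^{-C}$, and rename $\eta$. □

We now fix the test family. Let $R_1$ be the dyadic number in $[n^{1/\kappa},2n^{1/\kappa})$. Only $k,z\le n$ and $R\le R_1$ are used, so every factor $\Lambda^\eta$ is $O(n^\eta)$ after renaming $\eta$.

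For each sector and each of its two half-spaces $\Pi$, include the functions $K_x$ of Lemma 2.1, with $x$ in an $n^{-C}$-net of $\Pi\cap B_n$. Include also the analogous functions representing $Q_kg(x)$ for $x$ in a net of $B_n$. By (1) and Plancherel's theorem, these have $L^2$ norm $O(k^{\alpha+d/2})$. Give all these tests the weight $C'\ln n$, with $C'$ large.

The functions $T_Rg$ and $Q_kg$ have Lipschitz constants bounded by a fixed power of $n$. So for large $C$, every compatible $g$ satisfies
$$|T_Rg|\lesssim n^\eta\sigma\ \text{ on }\Pi\cap B_n,\qquad|Q_kg|\lesssim n^{\eta-1/2}k^{\alpha+d}\ \text{ on }B_n .\tag{14}$$
Put $\Omega=\Pi\cap B_n\cap B_R$.

**Lemma 3.2** *The test family can be enlarged so that every compatible $g$ satisfies*
$$\|T_Rg\|_{L^p(\Omega)}\lesssim n^\eta A\,\min\{1,\sigma/A\}^{1-p_0/p}\qquad(p\ge p_1)$$
*for all $z\le n$, $R\le R_1$, and all sectors and half-spaces.*

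*Proof* For $p=\infty$ this follows from (14) and Lemma 2.1(iii). By Hölder's inequality it remains to treat $p=p_1$, where $1-p_0/p_1=1/(d+1)$.

If $\sigma/A<R^{-(d-1)/2}$, then (14) gives the bound $n^\eta\sigma R^{d/p_1}\le n^\eta A(\sigma/A)^{1/(d+1)}$. Assume therefore that $\sigma/A\ge R^{-(d-1)/2}$.

Let $S$ be the operator of Lemma 3.1 for $m=(|m_R|^2+|m_R'|^2)^{1/2}$, restricted to $\Omega$. Let $p_1'$ be the conjugate exponent, and let $F\in L^{p_1'}(\Omega)$ have norm at most 2. By Lemma 2.1(iv) and Plancherel's theorem,
$$|\langle T_Rg,F\rangle|\lesssim A\big(\|S^*F\|_2+R^{-1}\big).\tag{15}$$
This settles the case $\sigma\ge A$, so let $\sigma<A$.

By (9), $\langle T_Rg,F\rangle=\int K_Fg_W$ with $K_F=\int\overline{F(x)}K_x\,dx$. Use Plancherel's theorem on $|y|\ge R/6$ and Lemma 2.1(i) on $|y|<R/6$. This gives
$$n^{-1/2}\|K_F\|_{(\tau)}\lesssim\sigma\big(\|S^*F\|_2+R^{-1}\big).\tag{16}$$

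Next we dualize Lemma 3.1 by the argument of Tomczak-Jaegermann [20]. Let $\mathcal U$ be the unit ball of $L^{p_1'}(\Omega)$, with the semimetric $\|S^*(F-F')\|_2$. Suppose a subset of $\mathcal U$ has diameter at most $\epsilon$. Its image under $SS^*$ lies in a translate of $\epsilon S(\text{unit ball})$. Lemma 3.1 splits that image into $\exp(O(n^\eta\epsilon^{-2(d+1)}))$ parts of $L^{p_1}$ diameter at most $\epsilon^2/8$. If $F$ and $F'$ fall in the same part, then
$$\|S^*(F-F')\|_2^2=\langle SS^*(F-F'),F-F'\rangle\le\epsilon^2/4 .$$

Start from a constant $\epsilon_0\ge1$ bounding the diameter of $\mathcal U$, and put $\epsilon_l=2^{-l}\epsilon_0$. We obtain nested partitions of $\mathcal U$, the $l$th having $\exp(O(n^\eta\epsilon_l^{-2(d+1)}))$ cells of diameter at most $\epsilon_l$. Stop at the last $l_*$ with $\epsilon_{l_*}\ge(\sigma/A)^{1/(d+1)}$, and note that $\epsilon_{l_*}\ge R^{-1}$.

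Choose a representative in each cell, with 0 at level 0. Let $F_l$ represent the level $l$ cell of $F\in\mathcal U$. Add all the functions $K_{F_l-F_{l-1}}$ to the test family, with weight a large multiple of $n^\eta\epsilon_l^{-2(d+1)}$. The condition $\sum e^{-\ell(K)}\le1/n$ is preserved, because there are only polynomially many choices of $z,\iota,\Pi,R,l$.

Apply (15) to $F-F_{l_*}$ and (16) to each $F_l-F_{l-1}$. For compatible $g$,
$$|\langle T_Rg,F\rangle|\lesssim A\epsilon_{l_*}+n^\eta\sigma\sum_{l\le l_*}\epsilon_l^{-d}\lesssim n^\eta A(\sigma/A)^{1/(d+1)}.$$
Taking the supremum over $F\in\mathcal U$ finishes the proof. □

These lemmas give the upper bound.

**Theorem 3.1** *Assume (1) and (2), in model (D) or (G). Put $\bar p=\max\{p,p_*\}$ and $q=(1-\theta)\bar p\ge p_0$. Then*
$$r_n(p)\lesssim n^{-\mu(p)/2+\eta}\qquad\text{for every }\eta>0$$
*in each of the following cases:*

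(i) $\bar p\ge p_1$;

(ii) *$p<\infty$ and $\mathrm{BR}(q)$ holds;*

(iii) *$p<\infty$, $\mathrm{Res}(q)$ holds, and $d/q\le d-1-b$.*

*Proof* By Lemma 2.2 it suffices to bound $\|g\|_p$ for compatible $g$. First let $p\ge p_*$. Then $\mu(p)=\theta$, $q=(1-\theta)p$ and $b>d/q$. By (2),
$$\Delta:=s(1-\theta)-d-\alpha\theta>0 .$$
Since $\gamma\theta=\kappa(1-\theta)$,
$$\sigma^\theta A^{1-\theta}=n^{-\theta/2}z^{-1-\Delta}.\tag{17}$$

The region $|x|>n$ contributes $O(n^{d/p-b})=O(n^{-\theta/2})$. By (8), the terms of (6) with $k>n$ or $z>n$ contribute $O(1/n)$. For $k\le n$, the weighted geometric mean of (8) and (14) gives
$$\|Q_kg\|_{L^p(B_n)}\lesssim n^{\eta-\theta/2}k^{-\Delta},$$
which is summable over dyadic $k$.

Fix $z\le n$, $\iota$ and $\Pi$. By (8) and Lemma 2.1(iii), on $\Pi$ we have
$$|P_{z,\iota}g(x)|\lesssim\sum_{R\le R_1}\min\{|T_Rg(x)|,\ z^{d-1-s}\langle x\rangle^{-b}\}+z^{d-1-s}\min\{n^{-1},\langle x\rangle^{-b}\}.\tag{18}$$
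The last term has $L^p$ norm $O(n^{-\theta}z^{-1-\Delta})$. We show that each term of the sum has norm $O(n^\eta\sigma^\theta A^{1-\theta})$ in $L^p(\Pi\cap B_n)$.

Let $\rho=R$ in cases (i) and (ii), and $\rho=R^{1/2}$ in case (iii). In each case $\rho^{d/q-b}\le R^{-\kappa}$. By (14), the part $|x|>\rho$ therefore contributes at most a constant times
$$n^\eta\sigma^\theta\big(z^{d-1-s}\rho^{d/q-b}\big)^{1-\theta}\le n^\eta\sigma^\theta A^{1-\theta}.$$

It remains to bound $\|T_Rg\|_{L^p(\Omega\cap B_\rho)}$. In case (i) the bound is Lemma 3.2, since $1-p_0/p\ge\theta$. In the other two cases we prove
$$\|T_Rg\|_{L^q(\Omega\cap B_\rho)}\lesssim n^\eta A .\tag{19}$$
Together with (14) and Hölder's inequality, this gives the required bound.

By Lemma 2.1(iv), we may replace $g$ by $g^*$ in (19). The angular factor of $m_R$, cut off smoothly to $|t|\sim z$, has a kernel bounded in $L^1$. After dilation by $z$, the radial factor satisfies the hypothesis of Lemma 1.1 with $\Lambda=zR$. In case (ii),
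$$\|T_Rg^*\|_q\lesssim\Lambda^{\frac{d-1}2-\frac dq+\eta}z^{-s}R^{\frac dq-b}\lesssim n^\eta A .$$
In case (iii), the dilate of $B_\rho$ is covered by $O(z^{d/2})$ balls of radius $\Lambda^{1/2}$. Hence
$$\|T_Rg^*\|_{L^q(B_\rho)}\lesssim z^{-\frac dq}z^{\frac d{2q}}\Lambda^{\frac{d-1}2+\eta}z^{-s}R^{-b}\lesssim n^\eta A .$$
This proves (19).

Now sum (18) over the $O(\ln n)$ values of $R$, and then over the separated set $Z$, using (17). The result is $\|g\|_p\lesssim n^{-\theta/2+\eta}$.

Finally let $p<p_*$, and put $\rho=n^{1/(2(b+\gamma))}$. The bound just proved applies at $p_*$, and $n^{-\theta/2}=\rho^{d/p_*-b}$. Use Hölder's inequality on $B_\rho$ and $|g|\lesssim\langle x\rangle^{-b}$ outside it. Then
$$\|g\|_p\lesssim n^\eta\rho^{d/p-b}=n^{-\mu(p)/2+\eta}.\qquad\square$$

**Remark 3.1** The inequality $p_*\ge p_1$ is equivalent to $\gamma\le d\kappa$, and then case (i) covers every $p$. In (D) we have $\gamma<\nu-(d+1)/2$ and $\kappa>(d+1)/2$, so this happens whenever $\nu\le(d+1)^2/2$. In (G) with $\nu=1$, it happens when $b\ge\frac{d-1}2+\frac1{2d}$.

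## 4 Optimality and the restriction conjecture

A wave with frequencies on a zero sphere is annihilated by the noise. If the wave is cut off at radius $R$, only the cut-off region can be seen in the data.

Let $z=\min Z$, and let $\chi_0\in C_c^\infty(B_2)$ equal 1 on $B_1$. Write $\mathbb P_f$ for the law of the whole observation, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 4.1** *Let $R$ be large and $c>0$ small. Let $v$ be real and be the Fourier transform of a measure on $\{|t|=z\}$ of total variation at most $R^d$. Suppose that*
$$|\partial^jv(x)|\lesssim c\,\langle x\rangle^{-b}\qquad(|x|\le4R,\ |j|\le s).$$
*Put $g=\chi_0(\cdot/R)v$. Then there is $f_v\in\mathcal F$ with*
$$\|f_v-f_0-g\|_p\lesssim R^{-N},\qquad\mathrm{KL}(\mathbb P_{f_v},\mathbb P_{f_0})\lesssim c^2nR^{-2(\gamma+\kappa)} .$$

*Proof* The function $\Phi(|t|)$ vanishes to order $\nu$ on $\{|t|=z\}$. Hence $E[\delta^jv(x-\delta)]=0$ for $|j|<\nu$. Since $\delta$ is bounded, $g_W$ vanishes unless $R/2\le|x|\le3R$. On that annulus, Taylor expansion of $\chi_0((x-\delta)/R)$ in $\delta$ gives $|g_W(x)|\lesssim cR^{-\nu-b}$. Therefore
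$$\int g_W^2\langle x\rangle^\tau dx\lesssim c^2R^{d+\tau-2\nu-2b}=c^2R^{-2(\gamma+\kappa)}.$$
In (G), take $f_v=g$.

In (D), take $f_v=(1-\int g)f_0+g$. Since $\chi_0^{ft}$ decays rapidly, $\int g=O(R^{-N})$. For small $c$, $f_v$ is a density in $\mathcal F$. The $\chi^2$ divergence of one observation is at most $\int g_W^2/(f_0)_W$, and $(f_0)_W\sim\langle x\rangle^{-b}$. □

**Theorem 4.1** *Assume (1) and (2), in model (D) or (G). There is $c_0>0$ such that, for large $n$,*
$$r_n(p)\gtrsim n^{-\theta/2}\,\mathcal N_p(n^{c_0})+(\ln n)^{-1}\,n^{-\frac{b-d/p}{2(b+\gamma)}}.$$

*Proof* For the first term, put $R=n^{1/(2(\gamma+\kappa))}$, so that $R^{-\kappa}=n^{-\theta/2}$. By stationary phase [9], there is $l=l(d)$ such that
$$|\mathcal Eh(x)|\lesssim|x|^{-(d-1)/2}\big(\|h\|_\infty+|x|^{-1}\|h\|_{C^l}\big)\qquad(|x|\ge1).\tag{20}$$
Put $\rho_1=R^{\kappa/b}$, and define $\rho=n^{c_0}$ by $\rho^{(d+2)l}=\rho_1$.

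Choose $h$ with $\|h\|_\infty\le1$ and $\|\mathcal Eh\|_{L^p(B_\rho)}\ge\mathcal N_p(\rho)/2$. Average $h$ against a smooth zonal probability kernel of width $\rho^{-d-2}$. This changes $\mathcal Eh$ by $O(\rho^{-d-1})$ on $B_\rho$, and $\mathcal N_p(\rho)\gtrsim1$. We may therefore assume
$$\|h\|_\infty\le1,\qquad\|h\|_{C^l}\lesssim\rho_1,\qquad\|\mathcal Eh\|_{L^p(B_\rho)}\gtrsim\mathcal N_p(\rho).$$

Let $v$ be the real or the imaginary part of $cR^{-\kappa}\mathcal Eh(z\,\cdot)$, whichever has the larger norm in $L^p(B_\rho)$. For $|x|\le\rho_1$, its derivatives are $O(cR^{-\kappa})=O(c\langle x\rangle^{-b})$. For $\rho_1\le|x|\le4R$, apply (20) to $\omega^jh$. The derivatives there are $O(cR^{-\kappa}|x|^{-(d-1)/2})=O(c|x|^{-b})$.

Lemma 4.1 now gives
$$\mathrm{KL}(\mathbb P_{f_v},\mathbb P_{f_0})\lesssim c^2,\qquad\|f_v-f_0\|_p\gtrsim c\,n^{-\theta/2}\mathcal N_p(\rho).$$
Le Cam's two-point bound [21] yields the first term.

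For the second term, put $R=n^{1/(2(\gamma+b))}$. In a fixed small cap of $\{|t|=z\}$, choose $J\sim R^{d-1}$ points $t_l$ at mutual distances at least $C_1/R$. For $\xi\in\{-1,1\}^J$, define
$$v_\xi(x)=cR^{-b}(J\ln R)^{-1/2}\sum_{l=1}^J\xi_l\cos(t_l\cdot x),\qquad g_\xi=\chi_0(\cdot/R)v_\xi .$$
Apply Hoeffding's inequality on a polynomially fine net of $B_{4R}$. For at least half of all $\xi$, it gives $|\partial^jv_\xi|\lesssim cR^{-b}$ on $B_{4R}$ for all $|j|\le s$. Among these $\xi$, choose greedily $e^{c_1J}$ vectors at mutual Hamming distances at least $J/8$, where $c_1>0$ is absolute.

For large $C_1$, the Gram matrix of the functions $\chi_0(x/R)e^{\pm it_l\cdot x}$ is diagonally dominant. So for distinct chosen vectors,
$$\|g_\xi-g_{\xi'}\|_2^2\gtrsim c^2R^{d-2b}/\ln R .$$
These differences are $O(cR^{-b})$ and supported in $B_{2R}$. Their $L^1$ norms are thus $\gtrsim cR^{d-b}/\ln R$, and Hölder's inequality gives
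$$\|g_\xi-g_{\xi'}\|_p\gtrsim cR^{d/p-b}/\ln R .$$
By Lemma 4.1, each divergence from $\mathbb P_{f_0}$ is $O(c^2R^{d-1})=O(c^2J)$. For small $c$, Fano's lemma [21] yields the second term. □

Since $\mathcal N_p(\rho)\gtrsim1$, Theorem 4.1 contains the lower bound in (3). Comparing it with Theorem 3.1 gives the main result.

**Theorem 4.2** *Assume (1) and (2), with $d<b<2\nu-1$ in model (D) and $b>(d-1)/2$ in model (G).*

(i) *Formula (3) holds if $d=2$ or $\max\{p,p_*\}\ge p_1$. It holds for all parameters if the Bochner–Riesz conjecture is true in $\mathbb R^d$.*

(ii) *If (3) holds for one choice of noise and parameters with $p_*\le p<\infty$, then $\mathrm{Res}(p)$ is true.*

(iii) *In model (D), fix $b>d$ and let $\delta$ be a sum of $\nu$ independent vectors uniform on the unit ball. Suppose that for infinitely many $\nu$, (3) holds at $p=p_*$ for some admissible $s$ and $L$. Then the restriction conjecture is true in $\mathbb R^d$.*

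(iv) *In model (G), fix any noise satisfying (1). The restriction conjecture is true in $\mathbb R^d$ if and only if (3) holds whenever*
$$\frac{d-1}2<b<d-1,\qquad\frac{(d-1)\,p_*}{2(d-1-b)}\le p<\infty .\tag{21}$$

*Proof* Part (i) follows from Theorem 3.1(i), (ii), Theorem 4.1 and the Carleson–Sjölin theorem.

For (ii), note that $\mu(p)=\theta$. Theorem 4.1 and (3) give $\mathcal N_p(n^{c_0})=n^{o(1)}$. As $\mathcal N_p$ is nondecreasing, this is $\mathrm{Res}(p)$.

In (iii), $\gamma\to\infty$ as $\nu\to\infty$, so $p_*\to p_0$. By (ii), $\mathrm{Res}(q)$ holds for every $q>p_0$.

In (iv), condition (21) says that $q=(1-\theta)p$ satisfies $d/q\le d-1-b$. In particular $q>p_0$ and $p>p_*$. So the restriction conjecture gives (3), by Theorem 3.1(iii) and Theorem 4.1.

Conversely, as $b$ decreases to $(d-1)/2$, the lower limit for $p$ in (21) tends to $p_0$. Every finite $p>p_0$ therefore satisfies (21) for some $b$, and (ii) gives $\mathrm{Res}(p)$. □

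**Remark 4.1** For out-of-focus blur in the plane, $\nu=1$ and $\alpha=3/2$. With $b>1/2$ and $s>7b-3/2$, Theorem 4.2 gives
$$r_n(p)=\begin{cases}n^{-\frac{b-2/p}{2b+1}+o(1)},&2/b<p\le8b,\ p\ge1,\\[2pt] n^{-\frac{2b-1}{4b}+o(1)},&p\ge8b.\end{cases}$$
The first rate is forced by a random superposition of plane waves, and the second by a single focused wave.

**Remark 4.2** The restriction conjecture implies the Kakeya conjecture [16]. By Theorem 4.2(iv), a Besicovitch set of dimension less than $d$ would therefore make (3) false, for some $b$ and $p$, in the deblurring of a ball.

**Remark 4.3** For $d\ge3$ and $\max\{p,p_*\}<p_1$, the upper bound proved here is conditional. Any established case of $\mathrm{BR}(q)$ or $\mathrm{Res}(q)$ can be inserted in Theorem 3.1. In model (D) we place (3) between the two conjectures, but do not prove it equivalent to either. The estimator uses $s$, $b$ and $L$, and is not claimed to be computationally efficient. We do not determine the factors $n^{o(1)}$, or the rates for smaller $s$.

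## References

1. Fan, J: On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Stat. **19**, 1257-1272 (1991)
2. Lepski, OV, Willer, T: Oracle inequalities and adaptive estimation in the convolution structure density model. Ann. Stat. **47**, 233-287 (2019)
3. Hall, P, Meister, A: A ridge-parameter approach to deconvolution. Ann. Stat. **35**, 1535-1558 (2007)
4. Meister, A: Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions. Inverse Probl. **24**, 015003 (2008)
5. Delaigle, A, Meister, A: Nonparametric function estimation under Fourier-oscillating noise. Stat. Sin. **21**, 1065-1092 (2011)
6. Guo, H, Liu, Y: Wavelet estimations for densities and their derivatives with Fourier oscillating noises. J. Inequal. Appl. **2014**, 236 (2014)
7. Belomestny, D, Goldenshluger, A: Density deconvolution under general assumptions on the distribution of measurement errors. Ann. Stat. **49**, 615-649 (2021)
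8. Goldenshluger, A, Kim, T: Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. Electron. J. Stat. **15**, 3394-3427 (2021)
9. Stein, EM: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
10. Tao, T: The Bochner–Riesz conjecture implies the restriction conjecture. Duke Math. J. **96**, 363-375 (1999)
11. Bourgain, J, Guth, L: Bounds on oscillatory integral operators based on multilinear estimates. Geom. Funct. Anal. **21**, 1239-1295 (2011)
12. Carleson, L, Sjölin, P: Oscillatory integrals and a multiplier problem for the disc. Stud. Math. **44**, 287-299 (1972)
13. Guth, L, Iosevich, A, Ou, Y, Wang, H: On Falconer's distance set problem in the plane. Invent. Math. **219**, 779-830 (2020)
14. Yatracos, YG: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Stat. **13**, 768-774 (1985)
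15. Lugosi, G, Mendelson, S: Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math. **19**, 1145-1190 (2019)
16. Bourgain, J: Besicovitch type maximal operators and applications to Fourier analysis. Geom. Funct. Anal. **1**, 147-187 (1991)
17. Wolff, T: A sharp bilinear cone restriction estimate. Ann. Math. **153**, 661-698 (2001)
18. Wang, H, Wu, S: Restriction estimates using decoupling theorems and two-ends Furstenberg inequalities. arXiv:2411.08871 (2024)
19. Frank, RL, Sabin, J: Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates. Am. J. Math. **139**, 1649-1691 (2017)
20. Tomczak-Jaegermann, N: Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. I **305**, 299-301 (1987)
21. Tsybakov, AB: Introduction to Nonparametric Estimation. Springer, New York (2009)
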